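# Robust Set Cover with Exponential Scenarios from LP Rounding Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage robust set cover, some sets are bought in advance, an adversary then picks one of exponentially many scenarios, and the cover is completed at higher prices. Feige, Jain, Mahdian and Mirrokni solve this problem with two ingredients: a rounding algorithm for the set cover LP, and an algorithm for the adversary's max-min problem, which they obtain from an online algorithm. We show that the first ingredient is enough. If the LP of a set system can be rounded within a factor $\beta$ for all costs and all subsets of clients, then the robust problem has a $2^{O(\beta)}$-approximation when the scenarios are given by a cardinality bound, a matroid or a knapsack. A constant-factor rounding therefore gives a constant-factor robust algorithm, even where every online algorithm loses a logarithm. The exponential dependence on $\beta$ is necessary unless P = NP.

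The proof rests on a combinatorial characterization. A class of set systems has bounded unit-cost integrality gap over all its subsystems if and only if its unions of $k$ sets have VC-dimension $O(k)$.

## 1 Introduction

A planner often has to buy resources before learning which clients will need them, and pays more for whatever is bought later. Two-stage *stochastic* optimization models the unknown clients by a distribution and minimizes the expected cost. Two-stage *robust* optimization models them by a family of scenarios and minimizes the cost in the worst one. In both models one would like to reuse the algorithms already known for the deterministic problem.

For stochastic set cover this can be done. Shmoys and Swamy [27] showed that any rounding algorithm for the deterministic LP carries over, with a loss of a factor close to two. Every special case of set cover with a constant-factor rounding thus has a constant-factor stochastic algorithm.

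Dhamdhere, Goyal, Ravi and Singh [11] studied robust covering with explicitly listed scenarios. Feige, Jain, Mahdian and Mirrokni [15] introduced the model in which any $k$ clients may become active. Their reduction needs more than rounding. It also calls an algorithm for the *max-min problem* of finding the scenario that is most expensive to cover. They derive such an algorithm from an online algorithm, and obtain an $O(\log m\log n)$-approximation for $m$ sets and $n$ clients, with constant factors for vertex cover and edge cover.

Gupta, Nagarajan and Ravi improved the general ratio to $O(\log m+\log n)$ [18]. They also extended the online method to matroid and knapsack constraints [19], with ratios proportional to a deterministic competitive ratio. El Housni and Goyal [14] obtained $O(\log m/\log\log m)$ for the fractional problem with one budget; see also [13]. Constant factors for several network problems were found by arguments specific to each problem [18, 21].

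These general bounds remain logarithmic on set systems whose LP is easy to round, and the online method cannot avoid this. Suppose the resources are $m$ points on a line and the clients are intervals. The LP is integral. Yet an adversary who repeatedly presents the less covered half of the last interval forces competitive ratio $\Omega(\log m)$, even on a fractional algorithm. In this paper we ask whether rounding by itself suffices for robust set cover, as it does for stochastic set cover. We show that it does, and we determine the necessary loss up to a constant in the exponent.

### 1.1 Preliminaries

A *set system* consists of a set $\mathcal C$ of $n$ clients and a family $\mathcal R$ of $m$ subsets whose union is $\mathcal C$. For $F\subseteq\mathcal R$, let $U(F)$ be the set of clients covered by $F$. For a vector $y\ge0$ indexed by $\mathcal R$, write $y(i)=\sum_{r\ni i}y_r$. We call $y$ a *fractional cover* of $Z\subseteq \mathcal C$ if $y(i)\ge1$ for all $i\in Z$. The minimum cost of a fractional cover under costs $c$ is denoted $\mathrm{cov}_c(Z)$. For a cost or weight vector $p$ we write $p(X)=\sum_{x\in X}p_x$.

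In *robust set cover*, a set $r$ costs $c_r\ge0$ in the first stage and $d_r\ge c_r$ in the second, so the inflation factor may depend on the set. The objective is the first-stage cost plus the largest second-stage cost over all scenarios.

The scenarios are the sets of clients that satisfy $\ell\ge1$ given constraints. Each constraint is a matroid, given by an independence oracle, or a knapsack $w(S)\le1$ with $w\ge0$. The cardinality and partition models of [15] both have $\ell=1$. We delete clients that belong to no scenario, so every single client is a scenario. Let $\mathrm{OPT}^*$ be the optimum when both stages may be fractional. It is a lower bound on the true optimum.

A *$\beta$-rounding algorithm* for the costs $c$, where $\beta\ge1$, takes any $Z\subseteq\mathcal C$ and returns in polynomial time a cover of $Z$ of cost at most $\beta\,\mathrm{cov}_c(Z)$. If this guarantee holds in expectation, then so do ours.

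Two parameters of a set system appear in the analysis. Neither depends on costs or scenarios.

* The *hereditary gap* $\alpha$ is the largest ratio between the integral and the fractional optimum of unit-cost set cover, over all feasible instances obtained by deleting clients and sets. If a $\beta$-rounding algorithm exists for every cost vector, then $\alpha\le\beta$, since deleted sets can be given a prohibitive cost.
* Say that $Z\subseteq\mathcal C$ is *$k$-shattered* if every subset of $Z$ equals $Z\cap U(F)$ for some $F$ with $|F|\le k$. Let $V(k)$ be the largest size of a $k$-shattered set. The *union dimension* is $\sigma=\max_{k\ge1}V(k)/k$.

There are at most $(m+1)^k$ unions of at most $k$ sets, so $1\le\sigma\le\log_2(m+1)$.

### 1.2 Our Contribution

Our main result, Theorem 5, is that a $\beta$-rounding algorithm for all costs gives an $\ell\cdot2^{O(\beta)}$-approximation for robust set cover. For example, robust covering of points in the plane by weighted disks has a constant-factor approximation under any matroid.

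In Sections 2 and 3, we give an $O(\beta+\ell\sigma)$-approximation for the robust problem, using a $\beta$-rounding algorithm for the first-stage costs. We also give a randomized $O(\ell\sigma)$-approximation for the fractional max-min problem. For arbitrary set systems the robust ratio is $O(\log n+\ell\log m)$, which extends the bound of [18] to matroids and knapsacks. The algorithm covers some clients in advance and serves each remaining active client separately. Plans of this form, and their analysis by sampling a dual solution, come from [18]. Similar LPs appear in [13, 14]. The new point in these sections is that the union dimension can replace the logarithm in the analysis.

In Section 4, we prove that $\sigma\le2^{O(\alpha)}$. This is the main step. It turns a statement about rounding into a statement about sampling: if the LP always rounds well, then a few sets cannot cover much of a random sample without also covering much of a fresh one.

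In Section 5, we prove the converse inequality $\alpha\le2^{O(\sigma)}$. A class of set systems therefore has bounded hereditary gap exactly when $V(k)=O(k)$ uniformly over the class. Both inequalities are tight up to the constant in the exponent. For comparison, bounded VC-dimension gives only $V(k)=O(k\log k)$ [6], and this can be tight [12]. Csikós, Mustafa and Kupavskii [10] proved its tightness for halfspaces from particular lower-bound constructions for $\varepsilon$-nets. We are not aware of an earlier general relation between the two parameters.

In Appendix A, we show that for sets of size at most $\Delta$, no polynomial-time algorithm has ratio $(1-\varepsilon)\Delta$ unless P = NP. These systems have $\beta\le1+\ln\Delta$, so the exponential dependence on $\beta$ cannot be avoided.

All our results concern problems in which a client is a single covering constraint. They do not apply to problems such as Steiner forest, where a client stands for many cut constraints. The constants in the exponents are large, and we have not tried to optimize them.

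## 2 A rent-or-buy LP for robust set cover

Let $p_i=\min_{r\ni i}d_r$ be the price of serving client $i$ alone in the second stage. Let $\mathcal P\subseteq[0,1]^{\mathcal C}$ be the polytope defined by the rank inequalities of the matroids and by the knapsack inequalities. It is down-closed and contains the indicator vector of every scenario. For $\beta\ge1$, consider the following program in nonnegative variables $y,z,T$.

$$
\begin{aligned}
\text{minimize}\quad&\beta\sum_r c_ry_r+T &&&(P)\\
\text{subject to}\quad&y(i)+z_i\ge1&&\text{for all } i\in\mathcal C,\\
&\sum_i x_ip_iz_i\le T&&\text{for all } x\in\mathcal P.
\end{aligned}
$$

The variable $z_i$ indicates that client $i$ is left to the second stage. Separation for $(P)$ is linear optimization over $\mathcal P$, so the ellipsoid method solves $(P)$ in polynomial time [17].

**Lemma 1** *Given a $\beta$-rounding algorithm for $c$ and a solution of $(P)$ of value $v$, we can compute a two-stage plan of worst-case cost at most $2v$.*

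**Proof:** The vector $2y$ fractionally covers the clients with $z_i\le1/2$. Cover them in the first stage at cost at most $2\beta\,c\cdot y$. In a scenario $S$, buy a cheapest set for each remaining active client. This costs at most $2\sum_{i\in S}p_iz_i\le2T$. ■

The program $(P)$ is not a relaxation, because it does not let active clients share a second-stage set. To measure the resulting loss, define for $Z\subseteq\mathcal C$

$$
M(Z)=\max\{\mathrm{cov}_d(S): S\subseteq Z\text{ is a scenario}\},
$$

$$
L_\beta(Z)=\max\Big\{p\cdot u:\ u\in\mathcal P,\ \ u_i=0\text{ for }i\notin Z,\ \ \sum_{i\in r}p_iu_i\le\beta d_r\text{ for all }r\Big\}.
$$

Here $M(Z)$ is the value of the fractional max-min problem of [15].

**Lemma 2** *For every $Z$ there are $y,z\ge0$, with $z$ vanishing outside $Z$ and $y(i)+z_i\ge1$ on $Z$, such that*

$$
\beta\,d\cdot y+\max_{x\in\mathcal P}\sum_i x_ip_iz_i=L_\beta(Z).
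$$

*In particular, $M(Z)\le L_1(Z)$.*

**Proof:** Minimize the left side over all such pairs $(y,z)$. We may restrict their entries to $[0,1]$, so the minimax theorem lets us choose $x$ first. For fixed $x$ the minimization is a covering LP. Its dual maximizes $\sum_{i\in Z}v_i$ subject to $\sum_{i\in r\cap Z}v_i\le\beta d_r$ and $0\le v_i\le p_ix_i$. Substitute $v_i=p_iu_i$ with $0\le u_i\le x_i$. Since $\mathcal P$ is down-closed, maximizing over $x$ gives $L_\beta(Z)$.

For the last claim, take $\beta=1$ and a scenario $S\subseteq Z$. For each $i\in S$, raise $y$ by $z_i$ on a cheapest set containing $i$. The result fractionally covers $S$ at cost at most $L_1(Z)$. ■

**Theorem 1** *If $L_\beta(Z)\le\gamma M(Z)$ for every $Z$, then $(P)$ has value at most $2\max(\beta,\gamma)\,\mathrm{OPT}^*$.*

**Proof:** Take an optimal fractional plan, with first stage $y^0$ and worst second-stage cost $T^*$. Let $Z=\{i:y^0(i)<1/2\}$. For a scenario contained in $Z$, twice its second-stage solution is a fractional cover. Hence $M(Z)\le2T^*$.

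Take $y,z$ from Lemma 2. The pair $(2y^0+y,z)$ satisfies the covering constraints of $(P)$. Since $c\le d$, it gives a solution of value at most

$$
2\beta\,c\cdot y^0+L_\beta(Z)\le2\beta\,c\cdot y^0+2\gamma T^*.\qquad■
$$

## 3 The max-min problem

To compare $L_\beta(Z)$ with $M(Z)$, we sample clients according to an optimal vector $u$ and show that the sample is expensive to cover. We begin with an unweighted statement, which is used again in Sections 4 and 5.

**Lemma 3** *Let $A$ be a uniformly random subset of $W\subseteq\mathcal C$. Let $F\subseteq\mathcal R$ be random, with arbitrary dependence on $A$. For $0<\varepsilon\le1/2$,*

$$
\ln\tfrac32\cdot\mathbb E|A\cap U(F)|\ \le\ \ln2\cdot\mathbb E|(W\setminus A)\cap U(F)|+3\varepsilon|W|+2\sigma\ln\tfrac1\varepsilon\cdot\mathbb E|F|.
$$

**Proof:** We may assume that $W$ is nonempty. Let $\mathcal T_k$ be the family of sets $W\cap U(F')$ with $|F'|\le k$. Its VC-dimension is at most $\sigma k$, so Sauer's lemma [26] gives

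$$
|\mathcal T_k|\le\sum_{j\le\sigma k}\binom{|W|}{j}\le\varepsilon^{-\sigma k}(1+\varepsilon)^{|W|}\le\varepsilon^{-\sigma k}e^{\varepsilon|W|}.
$$

For a fixed $B\subseteq W$, the variable $g(B)=(3/2)^{|B\cap A|}(1/2)^{|B\setminus A|}$ has mean one. Therefore

$$
X=\sum_{k\ge0}\ \sum_{B\in\mathcal T_k}\varepsilon^{2\sigma k}e^{-\varepsilon|W|}g(B)
$$

has mean at most $\sum_k\varepsilon^{\sigma k}\le1/(1-\varepsilon)$. The term with $k=|F|$ and $B=W\cap U(F)$ is at most $X$. By Jensen's inequality, the expected logarithm of this term is at most $\ln\frac1{1-\varepsilon}\le2\varepsilon|W|$. Expanding the logarithm gives the claim. ■

Next we add prices and unequal probabilities. The proof uses the double sampling of Vapnik and Chervonenkis [28] at every price level.

**Lemma 4** *Let $R$ contain each client $i$ independently with probability $q_i$. Suppose that $\sum_{i\in r}p_iq_i\le\Lambda d_r$ for every set $r$. Then every random $F\subseteq\mathcal R$, with arbitrary dependence on $R$, satisfies*

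$$
\mathbb E\,p(R\cap U(F))\le\tfrac16\,p\cdot q+(2\Lambda+23\sigma)\,\mathbb E\,d(F).
$$

**Proof:** Let $R'$ have the distribution of $R$ and be independent of $(R,F)$. Let $W$ be the symmetric difference of $R$ and $R'$. Given $W$, the set $R\cap W$ is a uniformly random subset of $W$.

For $t\ge0$, put $W_t=\{i\in W:p_i>t\}$ and $F_t=\{r\in F:d_r>t\}$. Since $p_i\le d_r$ whenever $i\in r$, the collections $F$ and $F_t$ cover the same clients of $W_t$. Condition on $W$, and apply Lemma 3 to $W_t$ and $F_t$ with $\varepsilon=0.01$. Now integrate over $t$ and average over $W$. Writing $U=U(F)$, we get

$$
\ln\tfrac32\cdot\mathbb E\,p((R\setminus R')\cap U)\le\ln2\cdot\mathbb E\,p((R'\setminus R)\cap U)+0.03\,\mathbb E\,p(W)+9.22\,\sigma\,\mathbb E\,d(F).
$$

The inequality remains true with $R$ in place of $R\setminus R'$ and $R'$ in place of $R'\setminus R$, because this adds the same quantity to both expectations and $\ln\frac32\le\ln 2$. We have $\mathbb E\,p(W)\le2\,p\cdot q$. Since $R'$ is independent of $F$,

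$$
\mathbb E\,p(R'\cap U)\le\mathbb E\sum_{r\in F}\sum_{i\in r}p_iq_i\le\Lambda\,\mathbb E\,d(F).
$$

Dividing by $\ln\frac32>0.405$ completes the proof. ■

A sample need not be a scenario. The following standard argument, in the spirit of contention resolution [8], repairs this.

**Lemma 5** *Let $u\in\mathcal P$ and $q=u/(4\ell)$, and sample $R$ as in Lemma 4. We can find in polynomial time two scenarios $S_1,S_2\subseteq R$ such that $\mathbb E\,p(S_1\cup S_2)\ge\frac34\,p\cdot q$.*

**Proof:** Put $b=1/(4\ell)$. Consider one of the matroids and a set $H$ of clients. The elements of $R\cap H$ that are not spanned by its other elements form an independent set. Also $q(X)\le b\operatorname{rank}(X)$ for every $X$. Hence

$$
\mathbb E\operatorname{rank}(R\cap H)\ge\sum_{i\in H}q_i\Pr[i\notin\operatorname{span}(R\cap H)]\ge q(H)-b\,\mathbb E\operatorname{rank}(R\cap H).
$$

So the expected rank is at least $(1-b)q(H)$. By the greedy algorithm, a maximum-price independent subset of $R$ has price $\int_0^\infty\operatorname{rank}(\{i\in R:p_i>t\})\,dt$. Discard the clients outside this subset. Their expected total price is at most $b\,p\cdot q$. Do this for every matroid, each time starting from the original $R$.

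Suppose there are $\ell'$ knapsacks, and let $\bar w$ be the sum of their weight vectors. Call $R$ *light* if $\bar w(R\setminus\{j\})\le1$ for some client $j$. If $R$ is not light, discard all of it. By independence and Markov's inequality, a client $i$ is sampled and discarded in this way with probability at most $q_i\Pr[\bar w(R\setminus\{i\})>1]\le q_i\ell'b$.

The expected price of all discarded clients is at most $\ell b\,p\cdot q=p\cdot q/4$. If $R$ is light, the surviving clients other than $j$ form one scenario, and $j$, if it survives, forms another. ■

**Theorem 2** *For every $Z$ and $\beta\ge1$, we have $L_\beta(Z)\le(14\beta+620\ell\sigma)M(Z)$. Moreover, a randomized polynomial-time algorithm finds a scenario in $Z$ whose expected fractional covering cost is at least $M(Z)/(14+620\ell\sigma)$.*

**Proof:** Let $u$ attain $L_\beta(Z)$, and take $q,R,S_1,S_2$ from Lemma 5. Put $K=\mathbb E[\mathrm{cov}_d(S_1)+\mathrm{cov}_d(S_2)]$. Then $K\le2M(Z)$.

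Let $y$ be the sum of optimal fractional covers of $S_1$ and $S_2$. Put each set $r$ into $F$ independently with probability $\min(1,y_r)$. Then $\mathbb E\,d(F)\le K$, and each client of $S_1\cup S_2$ is covered with probability at least $1-1/e$. Lemma 4 with $\Lambda=\beta/(4\ell)$ gives

$$
\tfrac34\big(1-\tfrac1e\big)\,p\cdot q\le\tfrac16\,p\cdot q+\Big(\frac{\beta}{2\ell}+23\sigma\Big)K.
$$

Since $\frac34(1-\frac1e)-\frac16>0.3$, we obtain $L_\beta(Z)=4\ell\,p\cdot q\le(7\beta+310\ell\sigma)K$.

For the algorithm, take $\beta=1$ and return the more expensive of $S_1$ and $S_2$. Its expected cost is at least $K/2$, and $M(Z)\le L_1(Z)$ by Lemma 2. ■

Lemma 1 and Theorems 1 and 2 together give the following. The algorithm does not need to know $\sigma$.

**Theorem 3** *Given a $\beta$-rounding algorithm for the first-stage costs, robust set cover with $\ell$ matroid or knapsack constraints has a polynomial-time plan of cost $O(\beta+\ell\sigma)\,\mathrm{OPT}^*$.*

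The greedy algorithm has $\beta\le1+\ln n$ [9]. So the ratio is $O(\log n+\ell\log m)$ for every set system.

## 4 The integrality gap bounds the union dimension

Suppose that a large set $Z$ is $k$-shattered. We cover several independent random halves of $Z$, each exactly and with at most $k$ sets. Averaging these covers gives a cheap fractional cover of the clients that lie in many halves. An integral cover chosen from the same sets would have to coordinate the halves at every such client. We show that its description is too short for this.

**Theorem 4** *Every set system satisfies $\sigma\le2^{O(\alpha)}$.*

**Proof:** Choose $k$ with $V(k)=\sigma k$, and a $k$-shattered set $Z$ of size $N=\sigma k$. For each $A\subseteq Z$, fix an ordered list $F(A)$ of at most $k$ sets with $Z\cap U(F(A))=A$. Put $D=\lceil1600\alpha\rceil$. We will show that $\sigma\le1000D^28^D$. Entropies are measured in bits.

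*Step 1: a random instance.* Let $A_1,\dots,A_D$ be independent uniformly random subsets of $Z$, and write $\mathbf A=(A_1,\dots,A_D)$. Keep only the clients that lie in at least $D/2$ of them, and only the sets in the lists $F(A_1),\dots,F(A_D)$. Giving weight $2/D$ to each entry of each list yields a fractional cover of size at most $2k$. So this instance has an integral cover of size at most $2\alpha k$.

Choose such a cover as a function of $\mathbf A$, and split it into disjoint parts $G_a\subseteq F(A_a)$ for $a=1,\dots,D$. Let $\xi\in\{0,1\}^{Dk}$ record which positions of the lists were chosen. Let $B_a=Z\cap U(G_a)$, so that $B_a\subseteq A_a$. For $i\in Z$, define

$$
Y_{ia}=\begin{cases}0&\text{if } i\notin A_a,\\ 1&\text{if } i\in A_a\setminus B_a,\\ 2&\text{if } i\in B_a,\end{cases}
\qquad Y_i=(Y_{i1},\dots,Y_{iD}).
$$

These variables have two properties.

(i) $Y_{ia}$ is determined by $i$, $A_a$ and $\xi$.

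(ii) If at least $D/2$ entries of $Y_i$ are nonzero, then some entry equals $2$.

*Step 2: few entries equal 2.* Apply Lemma 3 with $W=Z$, $A=A_a$, $F=G_a$ and $\varepsilon=1/300$. The first term on its right side is zero. Sum over $a$, and use $\sum_a|G_a|\le2\alpha k$ and $\sigma k=N$. This gives

$$
0.4\sum_a\mathbb E|B_a|\le0.01\,DN+23\,\alpha N\le0.025\,DN.
$$

Hence

$$
\frac1N\sum_{i\in Z}\sum_a\Pr[Y_{ia}=2]\le\frac D{16}.\tag{1}
$$

*Step 3: the entries are nearly independent after conditioning.* We use the conditioning argument known as correlation rounding [4, 24]. Let $J=5\cdot8^DDk$. Let $i_1,\dots,i_J$ be uniformly random clients of $Z$, independent of each other and of $\mathbf A$. Put $Q_1=\xi$ and $Q_{j+1}=(Q_j,i_j,Y_{i_j})$. Consider the potential

$$
\Phi_j=\sum_aH(A_a\mid Q_j)-H(\mathbf A\mid Q_j)\ \ge0.
$$

The sets $A_a$ are independent, so $\Phi_1\le H(\mathbf A)-H(\mathbf A\mid\xi)\le Dk$. The client $i_j$ is independent of $(\mathbf A,Q_j)$. By (i) and the chain rule,

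$$
\begin{aligned}
H(A_a\mid Q_j)&\ge H(Y_{i_ja}\mid Q_j,i_j)+H(A_a\mid Q_{j+1}),\\
H(\mathbf A\mid Q_j)&=H(Y_{i_j}\mid Q_j,i_j)+H(\mathbf A\mid Q_{j+1}).
\end{aligned}
$$

It follows that

$$
\sum_aH(Y_{i_ja}\mid Q_j,i_j)-H(Y_{i_j}\mid Q_j,i_j)\le\Phi_j-\Phi_{j+1}.
$$

Fix $j\le J$ for which the right side is at most $Dk/J$, and write $\omega=(Q_j,i_j)$. Let $\pi^\omega$ be the law of $Y_{i_j}$ given $\omega$. Let $\pi^\omega_1,\dots,\pi^\omega_D$ be its marginals, and let $\bar\pi^\omega$ be their product. The left side of the last inequality is the expected relative entropy of $\pi^\omega$ with respect to $\bar\pi^\omega$. Thus

$$
\mathbb E_\omega\,\mathrm{KL}(\pi^\omega\,\|\,\bar\pi^\omega)\le8^{-D}/5.\tag{2}
$$

*Step 4: membership in $A_a$ stays nearly unbiased.* Apart from clients chosen independently of $\mathbf A$, the variable $Q_j$ consists of at most $Dk+2DJ$ bits. Therefore $H(\mathbf A\mid Q_j)\ge DN-D(k+2J)$. Let $h$ be the binary entropy function. Subadditivity over the $DN$ membership bits, followed by averaging over the uniform client $i_j$, gives

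$$
\mathbb E_\omega\sum_a\big(1-h(\pi^\omega_a(0))\big)\le\frac{D(k+2J)}N.\tag{3}
$$

*Step 5: conclusion.* Call $\omega$ *sparse* if $\sum_a\pi_a^\omega(2)\le D/8$. Call it *balanced* if $3/8\le\pi_a^\omega(0)\le5/8$ for all $a$.

Suppose that $\omega$ is both sparse and balanced. At least $D/2$ indices $a$ have $\pi_a^\omega(2)\le1/4$, and each of them has $\pi_a^\omega(1)\ge1/8$. Consider the vector that equals $1$ at these indices and $0$ elsewhere. Under $\bar\pi^\omega$ it has probability at least $8^{-D}$. By (ii), under $\pi^\omega$ it has probability zero. Jensen's inequality now gives

$$
\mathrm{KL}(\pi^\omega\,\|\,\bar\pi^\omega)\ge-\log_2\bar\pi^\omega(\operatorname{supp}\pi^\omega)\ge-\log_2(1-8^{-D})\ge8^{-D}.
$$

By (2), $\omega$ is both sparse and balanced with probability at most $1/5$. By (1) and Markov's inequality, it is sparse with probability at least $1/2$. So it is unbalanced with probability at least $3/10$.

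Since $1-h(3/8)>1/25$, inequality (3) yields $D(k+2J)/N\ge3/250$. Therefore $N\le1000D^28^Dk$, as required. ■

Theorems 3 and 4 give the main result.

**Theorem 5** *Consider robust set cover with $\ell$ matroid or knapsack constraints, on a set system of hereditary gap $\alpha$. Given a $\beta$-rounding algorithm for the first-stage costs, there is a polynomial-time approximation with ratio $O(\beta)+\ell\cdot2^{O(\alpha)}$. If the rounding algorithm works for all costs, the ratio is $\ell\cdot2^{O(\beta)}$.*

By Theorem 2, the fractional max-min problem likewise has a randomized $\ell\cdot2^{O(\alpha)}$-approximation. This holds for arbitrary costs, although $\alpha$ refers only to unit costs.

For constant $\ell$, Theorem 5 gives constant factors for the robust versions of, among others:

* covering points by weighted disks in the plane, or by weighted halfspaces in $\mathbb R^3$, using the rounding in [7];
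* multicut in trees, using [16];
* every set cover problem with a totally unimodular matrix, including the interval example of the introduction.

## 5 Unweighted problems

We now prove the converse of Theorem 4. The proof is algorithmic, so for unit first-stage costs no rounding algorithm has to be supplied.

We use two standard facts. The first is the $\varepsilon$-net theorem [20, 6]. For a probability measure and a family of ranges of VC-dimension at most $v$, where $v\ge1$, a sample of $O(\frac v\varepsilon\log\frac2\varepsilon)$ independent points meets all ranges of measure at least $\varepsilon$ with probability at least $1/2$. The second is that the dual of a system of VC-dimension $v$ has VC-dimension less than $2^{v+1}$ [3]. Taking a maximal packing and building a small net in each of its members is a known way to construct nets; see [22]. Our packing also limits how often a set is used, and this is what lets us apply Lemma 3.

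Fix an integer $s\ge\sigma$, and put $\Delta=10^6s$ and $\delta=2^{-129\Delta}$. Let $y$ be a fractional cover of a nonempty set $Z$, with total weight $t=\sum_ry_r$. Write $y(i,j)$ for the weight of the sets that contain both $i$ and $j$.

Start with $W=\emptyset$, and call a set *saturated* when it contains at least $\Delta$ clients of $W$. As long as possible, add to $W$ a client $i\in Z$ such that:

1. $y(i)\le8$;
2. the unsaturated sets containing $i$ have weight at least $1/2$;
3. $y(i,j)\le\delta$ for every $j\in W$.

A client of $W$ violates condition 3, so no client is added twice.

**Lemma 6** *Throughout this process, $|W|<\Delta t/64$.*

**Proof:** Suppose that at some moment $N=|W|\ge\Delta t/64$. Put $n_r=|r\cap W|$. A set $r$ is counted in condition 2 by at most $\min(n_r,\Delta)$ of the added clients. Conditions 2 and 1 therefore give

$$
\sum_ry_r\min(n_r,\Delta)\ge N/2,\qquad\sum_ry_rn_r\le8N.
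$$

Call $r$ *small* if $n_r\le64\Delta$. The other sets have total weight at most $N/(8\Delta)$, so they contribute at most $N/8$ to the first sum. For $i\in W$, let $\mu_i$ be the weight of the small sets containing $i$. Then $\mu_i\le8$ and $\sum_{i\in W}\mu_i\ge3N/8$.

Let $A$ be a uniformly random subset of $W$. Put each small set $r$ with $r\cap W\subseteq A$ into $F$, independently with probability $1-\exp(-2^{n_r}y_r)$. Then $F$ covers no client of $W\setminus A$, and $\mathbb E|F|\le t\le64N/\Delta$.

Given $A$, a client $i\in A$ is covered with probability $1-e^{-X_i}$, where

$$
X_i=\sum_{\text{small }r\ni i}2^{n_r}y_r\,\mathbf 1[r\cap W\subseteq A].
$$

Condition on $i\in A$. The mean of $X_i$ is $2\mu_i$. The terms for $r$ and $r'$, possibly equal, have covariance zero unless the two sets share a client of $W\setminus\{i\}$. For a fixed small $r\ni i$, condition 3 shows that the sets $r'\ni i$ sharing such a client have weight at most $64\Delta\delta$. Hence the variance of $X_i$ is at most

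$$
2^{128\Delta}\cdot8\cdot64\Delta\delta\le1/2500.
$$

The function $1-e^{-x}$ is concave and 1-Lipschitz for $x\ge0$. So, given $i\in A$, the client $i$ is covered with probability at least $1-e^{-2\mu_i}-1/50\ge\mu_i/9-1/50$. Summing over $i$,

$$
\mathbb E|A\cap U(F)|\ge\tfrac12\big(\tfrac1{24}-\tfrac1{50}\big)N\ge N/100.
$$

Lemma 3 with $\varepsilon=1/1500$ now gives $0.004N\le0.002N+15\sigma\cdot64N/\Delta<0.003N$, a contradiction. ■

**Theorem 6** *Every set system satisfies $\alpha\le2^{O(\sigma)}$. Moreover, a randomized polynomial-time algorithm, which need not know $\sigma$, turns a fractional cover of total weight $t$ into a cover of expected size $2^{O(\sigma)}t$.*

**Proof:** Take $s=\lceil\sigma\rceil$ and run the process above. At the end, every client of $Z$ violates one of the three conditions.

We first cover the clients that violate condition 3. For each $j\in W$, draw sets containing $j$ with probabilities proportional to $y_r$, until all $i\in Z$ with $y(i,j)>\delta$ are covered. A draw covers each such client with probability at least $\delta/8$. The set system has VC-dimension at most $s$, so its dual has VC-dimension less than $2^{s+1}$. By the $\varepsilon$-net theorem, the expected number of draws is $2^{O(s)}$. By Lemma 6, we use $2^{O(s)}t$ sets in expectation over all $j\in W$.

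Define $y'_r=y_r/8+2y_r$ for saturated sets and $y'_r=y_r/8$ for the others. This vector fractionally covers every client that violates condition 1 or 2. The saturated sets have $y$-weight at most $8|W|/\Delta<t/8$, so $y'$ has total weight at most $t/2$. Repeat with $y'$ on the clients still uncovered. None remain once the total weight is below one. The numbers of sets used are bounded in expectation by a geometric series with sum $2^{O(s)}t$. Only sets in the support of $y$ are used, so $\alpha\le2^{O(\sigma)}$.

For polynomial running time, draw sets without replacement; this does not change the distribution of the cover. If $\sigma$ is unknown, try every $s\le\lceil\log_2(m+1)\rceil$. Abandon a run if the conclusion of Lemma 6 fails, and return the smallest cover found. ■

For unit first-stage costs, solve $(P)$ with $\beta=1$ and round the first stage by Theorem 6. This is a single algorithm for all set systems, and its expected ratio is $\ell\cdot2^{O(\sigma)}$. For constant $\ell$, the ratio is constant on every class of bounded hereditary gap.

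Theorems 4 and 6 are tight up to the constants in their exponents.

* The system of all subsets of size at most $b$ of a large ground set has $\sigma=b$, while $\alpha\le1+\ln b$ by [9].
* Vertex cover in a large complete $f$-uniform hypergraph, with $f\ge2$, has gap arbitrarily close to $f$. Each client lies in $f$ sets, so a $k$-shattered set of size $N\ge k$ meets at most $fN$ sets. Hence $2^N\le(efN/k)^k$, which gives $\sigma=O(\log f)$.

## References

[1] M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science*, 158, 1996.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45, 1998.

[3] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33, 1983.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

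[5] R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120, 1995.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36, 1989.

[7] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43, 2014.

[9] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

[10] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 20, 2019.

[11] K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *FOCS*, 2005.

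[12] D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101, 2007.

[13] O. El Housni, A. Foussoul, and V. Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. In *IPCO*, 2022.

[14] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*,46, 2021.

[15] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. In *IPCO*, 2007. We refer to the full version of November 2006.

[16] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] A. Gupta, V. Nagarajan, and R. Ravi. Thresholded covering algorithms for robust and max-min optimization. *Mathematical Programming*, 146, 2014.

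[19] A. Gupta, V. Nagarajan, and R. Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. *ACM Transactions on Algorithms*, 12, 2016.

[20] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[21] R. Khandekar, G. Kortsarz, V. Mirrokni, and M. R. Salavatipour. Two-stage robust network design with exponential scenarios. In *ESA*, 2008.

[22] N. H. Mustafa, K. Dutta, and A. Ghosh. A simple proof of optimal epsilon nets. *Combinatorica*, 38, 2018.

[23] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24, 1995.

[24] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[25] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

[26] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

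[27] D. B. Shmoys and C. Swamy. Stochastic optimization is (almost) as easy as deterministic optimization. In *FOCS*, 2004.

[28] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

## A Hardness of robust set cover with small sets

We hide one graph with a large independent set among many graphs without one, and show that a good first stage must locate it. This plan is taken from the edge cover argument in [15, Appendix D], which relies on an indistinguishability assumption. We extend it to larger sets and need only P ≠ NP.

We use two known results.

*Label cover* [2, 25]. For every $\delta>0$ there are an integer $s$ and a polynomial-time reduction from SAT to left-regular bipartite graphs with a map $\pi_{uv}:[s]\to[s]$ on each edge. A labeling of the vertices by $[s]$ satisfies the edge $uv$ if $\pi_{uv}$ sends the label of its left end $u$ to the label of $v$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a $\delta$ fraction.

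*Membership comparability* [1, 5, 23]. Let $h$ be a constant. Suppose that a polynomial-time algorithm, given any $h$ formulas, outputs a vector in $\{0,1\}^h$ different from the vector recording which of them are satisfiable. Then P = NP.

**Theorem 7** *Fix an integer $\Delta\ge2$ and $0<\varepsilon<1$. Unless P = NP, no deterministic polynomial-time algorithm approximates robust set cover with sets of size at most $\Delta$ within a factor $(1-\varepsilon)\Delta$. This holds with unit first-stage costs, a single inflation factor and a cardinality bound on the scenarios.*

**Proof:** Put $\eta=\varepsilon/4$ and $\delta=\eta/\Delta^4$, and let $s$ be the corresponding alphabet size. Put $\lambda=s\Delta/\eta$, and fix an integer $h>\Delta\lambda/(2\eta)$.

Given $h$ formulas, construct their label cover instances. By taking disjoint copies, we may assume that each instance has the same number $k$ of left vertices. For the $j$th instance, form a graph $G_j$ on the $sk$ pairs $(u,a)$ consisting of a left vertex and a label. Two distinct pairs $(u,a)$ and $(u',a')$ are adjacent if $u=u'$, or if $\pi_{uv}(a)\ne\pi_{u'v}(a')$ for some common neighbor $v$ of $u$ and $u'$.

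If formula $j$ is satisfiable, then $G_j$ has an independent set of size $k$.

Suppose instead that it is unsatisfiable, and let $X$ be a set of vertices of $G_j$ containing no $\Delta$-clique. Each left vertex has fewer than $\Delta$ labels in $X$. Choose one such label for every left vertex that has any. At each right vertex, the chosen labels have fewer than $\Delta$ distinct images. Label that vertex with the most frequent image. This satisfies at least a $1/\Delta$ fraction of the edges at the labeled left vertices. So there are at most $\Delta\delta k$ such left vertices, and $|X|\le\Delta^2\delta k$.

Let $G$ be the disjoint union of $G_1,\dots,G_h$ together with all edges between different graphs. The clients of the robust instance are the vertices of $G$. Its sets are the cliques of size at most $\Delta$, with cost $1$ in the first stage and $\lambda$ in the second. Any set of at most $k$ clients is a scenario.

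Run the supposed approximation algorithm. Let $G_b$ be a graph in which its first stage covers the fewest clients, and output the unit vector $e_b$. By membership comparability, it suffices to show that $b\ne j$ whenever formula $j$ is the only satisfiable one.

In that case, consider the plan that covers $G_j$ in the first stage, at cost at most $sk=\eta\lambda k/\Delta$. In the second stage, it removes disjoint $\Delta$-cliques from the remaining active clients for as long as possible. The clients left over lie in fewer than $\Delta$ of the graphs, so there are at most $\Delta^3\delta k=\eta k/\Delta$ of them. Covering these one at a time shows that the optimum is at most $(1+2\eta)\lambda k/\Delta$.

The algorithm's plan therefore costs at most

$$
(1-4\eta)(1+2\eta)\lambda k\le(1-2\eta)\lambda k.
$$

Its first stage covers at most $\Delta\lambda k$ clients in total, and so fewer than $2\eta k$ clients of $G_b$. On the other hand, the independent set of $G_j$ is a scenario in which every uncovered client needs a separate set, at cost $\lambda$. So the first stage covers at least $2\eta k$ clients of $G_j$. Hence $b\ne j$. ■

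On these set systems, the greedy algorithm is a $\beta$-rounding algorithm for all costs, with $\beta=1+\ln\Delta$ [9]. Unless P = NP, the ratio in Theorem 5 therefore cannot be brought below $(1-\varepsilon)e^{\beta-1}$, even for $\ell=1$.
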